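# Continuity Thresholds for Generalized Hessian Matrices of Prescribed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which compact convex sets of symmetric $n\times n$ matrices can be the generalized Hessian matrix of a $C^{1,1}$ function at every point of an open set, up to a translation having modulus of continuity $\omega$. For $n\ge2$, all sets occur if and only if $\omega$ fails the Dini condition. To an individual set we attach a rational exponent $\theta\in[0,1]$. If $\omega$ is not Lipschitz, the set occurs whenever $\int_0^1\omega(t)^\theta\,dt/t=\infty$. This condition is also necessary for $n\le3$, where the exponents are $0,\frac12,\frac23,\frac34,1$, and in any dimension under a rank condition. An example with $n=6$ shows that some restriction is needed. For $n=2$ we also determine the sets which occur with a Lipschitz translation, or with none.

## 1. Introduction

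Second-order analysis of functions with a locally Lipschitz gradient commonly uses the generalized Hessian matrix $\partial^2f$ of Hiriart-Urruty, Strodiot and Nguyen [13]. Those authors list few general properties of it: the values are nonempty compact convex sets of symmetric matrices, and the mapping is locally bounded and upper-semicontinuous. The sets which they compute have much more structure. A squared penalty gives a segment with a rank-one direction [13, Ex. 2.1], and a separable function gives a rectangle with rank-one sides [13, Remark 3.2]. One may therefore ask whether the list can be lengthened. In particular, does anything follow about the *shape* of $\partial^2f(x)$ if upper-semicontinuity is strengthened to a quantitative form of continuity?

The closest earlier work concerns first derivatives. Bartl and Fabian [2] proved that every nonempty compact convex set of matrices is a Clarke Jacobian at one point; see also [3], and [8] for differentiable scalar functions. Borwein and Wang [7] showed that the Clarke subdifferential of a generic nonexpansive function is the dual unit ball at every point, and more general subdifferential mappings are prescribed in [5]. For Hessians, prescribing a set at every point meets an obstruction. If $\nabla^2f$ takes its values in the segment $[0,I]$ and $n\ge2$, then $f$ is locally quadratic.

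In this paper we measure this obstruction. Given a compact convex set $\mathcal S$, we study the equation

$$\partial^2f(x)=\mathcal S+H(x)\quad\text{for all }x,\tag{1.1}$$

and ask how regular the matrix function $H$ can be. It can always be taken continuous and arbitrarily small, so continuity of $\partial^2f$ places no restriction on the shape. Beyond this there are sharp thresholds. Suppose, for instance, that $n=3$ and that $H$ must have modulus $(\log1/t)^{-s}$. If the subspace parallel to $\mathcal S$ is spanned by rank-one matrices, every $s>0$ is possible. Otherwise (1.1) is solvable exactly when $s\le s_0$, where $s_0$ is one of $1,\frac43,\frac32,2$, and each of these values occurs.

In Sect. 2 we define the exponent which governs the threshold, state the main theorem, give examples, and construct solutions in every dimension. Sect. 3 proves that the constructions are optimal for $n\le3$ and under a rank condition. It ends with the Lipschitz case in the plane and the example in six variables.

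Several ideas are borrowed. The link between rank-one matrices and rigidity goes back at least to Ball and James [1]; see also [10]. When the parallel subspace contains no rank-one matrix, our necessity argument is the classical Dini estimate for elliptic equations. Lemma 2.4 adapts the familiar logarithmic counterexamples to supremum norm estimates (cf. [9]), and Lemma 2.3 is an iteration of convex integration type. Ex. 3.1 is modelled on Schwartz's counterexample to spectral synthesis [15].

## 2. Generalized Hessian Matrices with a Prescribed Shape

Throughout, $n\ge2$, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices with the trace inner product. For $P\in\mathbb S^n$ we write $q_P(\xi)=\langle P\xi,\xi\rangle$ and $D_Pf=\langle P,\nabla^2f\rangle$. The open ball of radius $\delta$ about $0$ is $B_\delta$.

For $f\in C^{1,1}(\mathcal O)$, the set $\partial^2f(x)$ is the convex hull of the limits of $\nabla^2f(x_i)$ as $x_i\to x$ through points of twice differentiability. It is unchanged if the $x_i$ must avoid a given null set [12]. Hence

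$$\max_{M\in\partial^2f(x)}\langle P,M\rangle=\operatorname*{ess\,lim\,sup}_{y\to x}D_Pf(y).\tag{2.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and only there. Thus $\omega(t)/t$ is nonincreasing. We call $\omega$ *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\to0^+$. Put

$$\omega_k=\omega(2^{-k}),\qquad [G]_\omega=\sup_{x\ne y}\frac{|G(x)-G(y)|}{\omega(|x-y|)}.$$

The integral $\int_0^1\omega(t)^\theta dt/t$ diverges exactly when $\sum\omega_k^\theta$ does. By considering $|x-y|\le\rho$ and $|x-y|>\rho$ separately, we get

$$|G|\le c\ \text{ and }\ \operatorname{Lip}G\le c/\rho\quad\Longrightarrow\quad[G]_\omega\le2c/\omega(\rho).\tag{2.2}$$

### 2.1. Definition of the Exponent

**Definition 2.1.** A nonempty compact convex set $\mathcal S\subset\mathbb S^n$ is *$\omega$-realizable* if (1.1) holds on some nonempty open set $\mathcal O$, with $f\in C^{1,1}(\mathcal O)$ and $[H]_\omega<\infty$.

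Singletons are realized by quadratic functions, so we assume that $V=\operatorname{span}(\mathcal S-\mathcal S)$ is not $\{0\}$. Let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$, and set

$$d(\xi)=|\pi^\perp(\xi\xi^T)|,\qquad Z=\{\xi\in\mathbb R^n\mid d(\xi)=0\}.$$

The cone $Z$ describes the rank-one matrices in $V$.

**Definition 2.2.** For $P\in\mathbb S^n$, let $\alpha(P)$ be the largest $\alpha\in[0,1]$ such that $|q_P|\le Cd^\alpha$ on the unit sphere for some $C$ (with $0^0=1$). The *exponent* of $V$ is

$$\theta=\max\{\alpha(P)\mid P\in V,\ P\ne0\}.$$

**Lemma 2.1.** *The number $\alpha(P)$ exists and is rational. It is positive if and only if $q_P$ vanishes on $Z$. If $\alpha(P)<1$, there are integers $0\le a<b$ with $a/b=\alpha(P)$ and a polynomial curve $\xi(t)=\sum_{j<b}t^j\zeta_j$ such that*

$$\xi(t)\xi(t)^T=\sum_{j=0}^{2b-2}t^jA_j,\qquad A_0,\dots,A_{b-1}\in V,\tag{2.3}$$

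*and $\langle P,A_a\rangle\ne0$.*

*Proof.* If $Z=\{0\}$, then $\alpha(P)=1$. Otherwise let

$$\mu(\varepsilon)=\max\{|q_P(\xi)|\mid |\xi|=1,\ d(\xi)\le\varepsilon\}.$$

We use two standard facts [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\varepsilon>0$ is, near $0$, a convergent power series in $\varepsilon^{1/b}$ for some integer $b\ge1$.

Thus either $\mu=0$ near $0$ and $\alpha(P)=1$, or $\mu(\varepsilon)\sim c\varepsilon^\beta$ with $c>0$ and $\beta\ge0$ rational, and $\alpha(P)=\min\{1,\beta\}$. By compactness, $\beta=0$ exactly when $\mu(0)>0$. If $\beta<1$, select a maximizer and put $\varepsilon=t^b$. This gives an analytic curve on which $d\le t^b$ and $|q_P|\sim ct^a$, where $a=\beta b$. Truncating it at degree $b-1$ changes $\xi\xi^T$ by $O(t^b)$. □

The sets $\{P\mid\alpha(P)\ge\beta\}$ are nested subspaces, so $\alpha$ takes finitely many values and $\theta$ is well defined. Moreover, *$\theta=0$ if and only if $V$ is spanned by rank-one matrices*.

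**Definition 2.3.** Let $Q_1,\dots,Q_r$ be a basis of $V^\perp$. We call $V$ *regular* if, for each nonzero $\xi\in Z$, the vectors $Q_1\xi,\dots,Q_r\xi$ either are linearly independent or span a space of dimension at least $n-2$.

Every subspace of $\mathbb S^2$ is regular. So is every $V$ with $\dim V\le2$, since a vector $\nu$ is orthogonal to all $Q_i\xi$ exactly when $\xi\nu^T+\nu\xi^T\in V$. By parametric transversality, almost every subspace of any given dimension is regular.

For $\bar\xi\ne0$, let $\mathcal I$ be the ideal generated by the $q_{Q_i}$ in the ring of germs of $C^\infty$ functions at $\bar\xi$.

**Lemma 2.2.** *Let $V$ be regular and let $q_P$ vanish on $Z$. At each $\bar\xi\ne0$, either $q_P\in\mathcal I$, or there are integers $0<a<b$, a linear form $\ell$ and a germ $h$ such that*

$$\ell^b\in\mathcal I,\qquad q_P-h\ell^a\in\mathcal I.\tag{2.4}$$

*The integers are the orders of vanishing defined in the proof, and $\alpha(P)$ is the least of $1$ and the ratios $a/b$ so obtained.*

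*Proof.* If $\bar\xi\notin Z$, then $1\in\mathcal I$. If $\bar\xi\in Z$ and the $Q_i\bar\xi$ are independent, then $q_P\in\mathcal I$ by Hadamard's lemma.

In the remaining case, choose $n-2$ forms from $V^\perp$ with independent gradients at $\bar\xi$. Near $\bar\xi$ their common zeros form an analytic conical surface, and every germ vanishing on this surface belongs to $\mathcal I$. Choose linear forms $\lambda,\ell$ which are local coordinates on the surface, with $\lambda(\bar\xi)=1$ and $\ell(\bar\xi)=0$. Let $\xi(t)$ be the curve on it given by $\lambda=1$, $\ell=t$. By homogeneity, a quadratic form which vanishes to order $j$ at $t=0$ on this curve equals, on the surface, $\ell^j$ times a nonvanishing function.

Let $b$ be the least order of the $q_{Q_i}(\xi(t))$, and let $a$ be the order of $q_P(\xi(t))$. If $b=\infty$, the surface lies in $Z$ and $q_P\in\mathcal I$. If $b<\infty$, then $\ell^b\in\mathcal I$. Hence $q_P\in\mathcal I$ when $a\ge b$, and (2.4) holds when $a<b$.

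Elements of $\mathcal I$ are $O(d)$. So near $\bar\xi$ we have $q_P=O(d)$ in the first alternative and $q_P=O(d^{a/b})$ in the second. The curve shows that $a/b$ cannot be increased. Compactness of the sphere gives the last assertion. □

### 2.2. The Threshold and Some Examples

**Theorem 2.1.** *Let $\mathcal S\subset\mathbb S^n$ be a compact convex set with more than one point, and let $\theta$ be the exponent of $V=\operatorname{span}(\mathcal S-\mathcal S)$. Consider the condition*

$$\int_0^1\omega(t)^\theta\,\frac{dt}t=\infty.\tag{2.5}$$

(a) *If $\omega$ is non-Lipschitz and (2.5) holds, then for each $\varepsilon>0$ there are $f\in C^{1,1}(\mathbb R^n)$ and $H:\mathbb R^n\to V^\perp$ which satisfy (1.1) on $\mathbb R^n$, with $\sup|H|+[H]_\omega\le\varepsilon$.*

(b) *If $n\le3$ or $V$ is regular, and if $\mathcal S$ is $\omega$-realizable, then (2.5) holds.*

When $\theta>0$, condition (2.5) already forces $\omega$ to be non-Lipschitz. We look at some cases before turning to the proof.

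*Example 2.1. Segments.* Let $V=\mathbb RA$. Then $\theta=0$ if $A$ has rank one. Otherwise $Z=\{0\}$ and $\theta=1$. Thus a segment such as $[0,I]$ is as hard to realize as any set, which gives the following.

**Corollary 2.1.** *For $n\ge2$, all nonempty compact convex subsets of $\mathbb S^n$ are $\omega$-realizable if and only if $\int_0^1\omega(t)\,dt/t=\infty$.*

*Example 2.2. Truncated Hankel matrices.* Let $\xi(t)=(1,t,\dots,t^{n-1})^T$ and write $\xi(t)\xi(t)^T=\sum t^jA_j$. The $A_j$ are the mutually orthogonal antidiagonal matrices. Take $V=\operatorname{span}\{A_0,\dots,A_{m-1}\}$ with $1\le m\le2n-2$.

On $Z$ we have $\xi_n=0$ and $\xi_j^2=\xi_{j-1}\xi_{j+1}$ for $1<j<n$, so $Z=\mathbb Re_1$. The $n-2$ forms $\xi_1\xi_{j+1}-\xi_2\xi_j$, $1<j<n$, come from $V^\perp$, vanish on $\xi(t)$, and have independent gradients at $e_1$. Hence $V$ is regular and $b=m$. For $P=\sum c_jA_j$ we have $q_P(\xi(t))=\sum c_j|A_j|^2t^j$, and Lemma 2.2 gives

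$$\theta=1-1/m.$$

For $m\ge2$, a set parallel to $V$ is therefore realizable with a modulus equal to $(\log1/t)^{-s}$ near $0$ exactly when $s\le m/(m-1)$.

*Example 2.3. Proximal mappings.* Suppose that all eigenvalues of all matrices in $\mathcal S$ lie in $]0,1[$. For small $\varepsilon$, the function in (a) is strongly convex and has a nonexpansive gradient. By Moreau's characterization [14], that gradient is a proximal mapping. So the conclusion of (a) holds for such sets within the class considered in [13, Ex. 2.3].

### 2.3. Construction of the Functions

Call $A\in V$ *admissible* if there is a constant $C_A$ with the following property. For every $\delta>0$, some $u\in C_c^\infty(B_\delta)$ satisfies

$$\nabla^2u(0)=A,\qquad|\nabla^2u|\le C_A,\qquad[\pi^\perp\nabla^2u]_\omega\le\delta.\tag{2.6}$$

The admissible matrices form a subspace of $V$. It suffices to obtain the last bound with a fixed multiple of $\delta$.

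**Lemma 2.3.** *If every $A\in V$ is admissible, the conclusion of Thm. 2.1(a) holds.*

*Proof.* Adding a quadratic function to $f$ translates $\mathcal S$, so assume that $0$ lies in the relative interior $\operatorname{ri}\mathcal S$. Call $g\in C_c^\infty(\mathbb R^n)$ *feasible* if $\pi\nabla^2g\in\operatorname{ri}\mathcal S$ everywhere.

Let $g$ be feasible, and let $y\in\mathbb R^n$, $M\in\operatorname{ri}\mathcal S$ and $\delta>0$. We claim that some feasible $\tilde g$ satisfies

$$\pi\nabla^2\tilde g(y)=M,\qquad\operatorname{supp}(\tilde g-g)\subset y+B_\delta,\qquad[\pi^\perp\nabla^2(\tilde g-g)]_\omega\le\delta.$$

Put $M_0=\pi\nabla^2g(y)$ and $A=M-M_0$. Choose $\eta>0$ so that the closed $2\eta$-neighborhood of $[M_0,M]$ in $V$ lies in $\operatorname{ri}\mathcal S$, and take an integer $N>C_A/\eta$. Add to $g$, one after another, $N$ functions $u_i(\cdot-y)/N$ with $u_i$ as in (2.6). Take the $i$th support so small that, on it, the projected Hessian built so far stays within $\eta$ of its value $M_0+(i-1)A/N$ at $y$. Each step preserves feasibility, and the claim follows.

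Now list all pairs $(U_k,M_k)$ formed by a rational open ball and a member of a countable dense subset of $\operatorname{ri}\mathcal S$, each pair occurring infinitely often. Start from $g_0=0$. Obtain $g_k$ from $g_{k-1}$ by the claim, using the center of $U_k$, the matrix $M_k$ and a radius $\delta_k$. The set

$$T_k=\{x\in U_k\mid|\pi\nabla^2g_k(x)-M_k|<1/k\}$$

is open and nonempty. With $|\cdot|$ denoting Lebesgue measure on sets, choose $\delta_k$ so that

$$\delta_k(1+\omega(\delta_k))\le2^{-k}\varepsilon,\qquad|B_{\delta_k}|<2^{-k}\min\{1,|T_1|,\dots,|T_{k-1}|\}.$$

Then $\pi^\perp\nabla^2g_k$ converges uniformly to a map $H$ with $\sup|H|+[H]_\omega\le\varepsilon$. The Hessians of the $g_k$ are uniformly bounded, so $g_k-g_{k-1}$ has $C^1$ norm $O(\delta_k)$. Hence $g_k$ converges to some $f\in C^{1,1}(\mathbb R^n)$.

Almost every point lies in only finitely many of the supports of $g_k-g_{k-1}$. There $\nabla^2g_k$ is eventually constant, and by dominated convergence its limit is $\nabla^2f$ almost everywhere. So $\nabla^2f-H\in\mathcal S$ almost everywhere. The supports introduced after step $k$ have total measure less than $|T_k|$. Thus $\nabla^2f-H$ is within $1/k$ of $M_k$ on a subset of $U_k$ of positive measure. Now (1.1) follows from (2.1). □

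Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

**Lemma 2.4.** *If $\sum\omega_k=\infty$, every $A\in V$ is admissible.*

*Proof.* Let $w=\frac12\chi q_A$. Then $\nabla^2w=\chi A+R$, where $R$ is smooth and vanishes outside $\{\frac12<|x|<1\}$. Choose finitely many numbers $0\le c_k\le\delta\omega_k$ with sum $1$, using only indices for which $2^{-k}\le\delta$. Put $u(x)=\sum c_k4^{-k}w(2^kx)$. Then

$$\nabla^2u(x)=\Big(\sum c_k\chi(2^kx)\Big)A+\sum c_kR(2^kx).$$

At each point at most one term of the last sum is nonzero. By (2.2), each term has seminorm $O(\delta)$. This proves (2.6). □

The next lemma allows us to work without compact supports.

**Lemma 2.5.** *Let $\omega$ be non-Lipschitz and let $A\in V$. Suppose there is a constant $C$ such that, for each $\delta>0$, there are arbitrarily small $\rho>0$ and functions $v\in C^\infty(\mathbb R^n)$ with*

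$$|v|\le C\rho^2,\quad|\nabla v|\le C\rho,\quad|\nabla^2v|\le C,\quad\nabla^2v(0)=A,\quad[\pi^\perp\nabla^2v]_\omega\le C\delta.$$

*Then $A$ is admissible.*

*Proof.* Let $\chi_\delta=\chi(\cdot/\delta)$, $u=\chi_\delta v$ and $E=\pi^\perp\nabla^2v$. Since $E(0)=0$, we have $|E|\le C\delta\omega(\delta)$ on $B_\delta$. By (2.2), $[\chi_\delta]_\omega=O(1/\omega(\delta))$. Hence $[\chi_\delta E]_\omega=O(\delta)$.

The remainder $\nabla^2u-\chi_\delta\nabla^2v$ vanishes at $0$. It is bounded by $C_\delta\rho$ and has Lipschitz constant at most $C_\delta$, where $C_\delta$ does not depend on $\rho\le1$. Its seminorm is therefore at most $2C_\delta\rho/\omega(\rho)$, which tends to $0$ with $\rho$. □

We come to the main construction. It superposes functions of one linear variable, whose directions run along a curve that nearly lies in $Z$.

**Lemma 2.6.** *Let $\xi(t)=\sum_{j<b}t^j\zeta_j$ satisfy (2.3), and let $0\le a<b$. If $\omega$ is non-Lipschitz and $\sum\omega_k^{a/b}=\infty$, then $A_a$ is admissible.*

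*Proof.* Choose $g\in C_c^\infty(]-2,2[)$ with $g''=1$ on $[-1,1]$. Choose a polynomial $\psi$ such that, for $0\le j\le2b-2$, the moment $\int_0^1s^j\psi(s)\,ds$ is $1$ if $j=a$ and $0$ otherwise.

Given $\delta>0$, put $\tau_k=(\delta\omega_k)^{1/b}$, and let $K$ be any integer large enough that $\tau_K\le1$. Constants below are independent of $\delta$, $K$ and $k$. For $k\ge K$ define

$$v_k(x)=4^{-k}\int_0^1g\big(2^k\langle\xi(\tau_ks),x\rangle\big)\psi(s)\,ds,\qquad N_k(x)=2^k\sum_{j<b}\tau_k^j|\langle\zeta_j,x\rangle|.$$

Then

$$\nabla^2v_k(x)=\int_0^1g''\big(2^k\langle\xi(\tau_ks),x\rangle\big)\,\xi(\tau_ks)\xi(\tau_ks)^T\psi(s)\,ds.$$

If $N_k(x)\le1$, the argument of $g''$ stays in $[-1,1]$. In this case $\nabla^2v_k(x)=\tau_k^aA_a\in V$, and the third derivatives of $v_k$ vanish at $x$.

If $N_k(x)>1$, we use the Remez inequality [6]. For a polynomial $Y$ of degree at most $b$ and a set $T\subset[0,1]$ of positive measure, it gives

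$$\max_{[0,1]}|Y|\le(4/|T|)^b\sup_T|Y|.$$

The argument of $g''$ is such a polynomial in $s$, and $N_k(x)$ is the $\ell^1$ norm of its coefficients. So it lies in $[-2,2]$ only on a set of measure at most $CN_k(x)^{-1/b}$.

Let $\kappa_k(x)=N_k(x)^{-1/b}$ if $N_k(x)>1$, and $\kappa_k(x)=0$ otherwise. Put $E_k=\pi^\perp\nabla^2v_k$. By (2.3), $d(\xi(t))\le Ct^b$ on $[0,1]$. The two cases therefore combine to give

$$|\nabla^2v_k|\le C(\tau_k^a+\kappa_k),\qquad|E_k|\le C\delta\omega_k\kappa_k,\qquad|\nabla E_k|\le C\delta2^k\omega_k\kappa_k.\tag{2.7}$$

Concavity gives $\omega_{k+1}\ge\omega_k/2$. As the curve has degree less than $b$, it follows that $N_{k+1}\ge2^{1/b}N_k$. Hence

$$\sum_k\kappa_k(x)\le C\quad\text{for all }x.\tag{2.8}$$

Choose $K'\ge K$ so that $\sigma=\sum_{k=K}^{K'}\tau_k^a$ lies in $[1,2]$, and set $v=\sigma^{-1}\sum_{k=K}^{K'}v_k$. With $\rho=2^{-K}$, the first four conditions of Lemma 2.5 hold for $A=A_a$.

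For the fifth, let $t=|x-y|>0$. If $2^{-k}\ge t$, then $2^k\omega_k\le\omega(t)/t$. By (2.7) and (2.8), the sum of the $E_k$ over these indices has Lipschitz constant at most $C\delta\omega(t)/t$. If $2^{-k}<t$, then $\omega_k\le\omega(t)$, so the sum over the other indices is bounded by $C\delta\omega(t)$. Thus $[\pi^\perp\nabla^2v]_\omega\le C\delta$, and Lemma 2.5 applies. □

*Proof of Thm. 2.1(a).* By Lemma 2.3, it suffices to show that all of $V$ is admissible. For $\theta=1$ this is Lemma 2.4. Let $\theta<1$, and suppose that a nonzero $P\in V$ is orthogonal to all admissible matrices. Lemma 2.1 provides a curve with $a/b=\alpha(P)\le\theta$ and $\langle P,A_a\rangle\ne0$. By (2.5), $\sum\omega_k^{a/b}=\infty$. So $A_a$ is admissible by Lemma 2.6, a contradiction. □

## 3. Necessary Conditions for a Prescribed Shape

We now show that, if (2.5) fails, continuity of the components of $\nabla^2f$ in $V^\perp$ forces continuity of one component in $V$. For $\phi\in C_c^\infty(\mathbb R^n)$, the Fourier multiplier $\phi(D)$ is convolution with a Schwartz function, and so is bounded for the supremum norm $\|\cdot\|$. We shall use the Landau–Kolmogorov inequality on $\mathbb R$ [11]:

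$$\|v^{(a)}\|\le C\|v\|^{1-a/b}\|v^{(b)}\|^{a/b},\qquad0<a<b.\tag{3.1}$$

### 3.1. Regular Subspaces

**Lemma 3.1.** *Let $V$ be regular, let $\alpha(P)>0$, and let $\phi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. There is a constant $C$ such that every smooth $w$ with bounded derivatives, $\|w\|\le1$ and $\|\pi^\perp\nabla^2w\|\le\varepsilon\le1$ satisfies*

$$\|D_P\phi(D)w\|\le C\varepsilon^{\alpha(P)}.\tag{3.2}$$

*Proof.* By a partition of unity, we may assume that $\phi$ is supported in a small neighborhood of some $\bar\xi\ne0$, on which the relations of Lemma 2.2 hold. If $F=\sum h_iq_{Q_i}$ there, then

$$(F\phi)(D)w=-\sum(h_i\phi)(D)D_{Q_i}w$$

has norm $O(\varepsilon)$. This settles the case $q_P\in\mathcal I$.

In the case (2.4), put $v=\phi(D)w$. Then $\|v\|\le C$ and $\|\ell(D)^bv\|\le C\varepsilon$. Applying (3.1) along lines gives $\|\ell(D)^av\|\le C\varepsilon^{a/b}$. Cut off $h$ outside a neighborhood of the support of $\phi$. Then $D_Pv$ differs from $-h(D)\ell(D)^av$ by $O(\varepsilon)$. Since $a/b\ge\alpha(P)$, we obtain (3.2). □

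*Proof of Thm. 2.1(b) for regular $V$.* Suppose that (1.1) holds on $\mathcal O$ with $[H]_\omega<\infty$, and that $\sum\omega_k^\theta<\infty$. Then $\theta>0$. Take a nonzero $P\in V$ with $\alpha(P)=\theta$.

Multiply $f$ by a cutoff supported in $\mathcal O$ and equal to $1$ near a point $x_0$, and call the product $u$. Almost everywhere, $\pi^\perp\nabla^2f$ equals $\pi^\perp H$ plus a constant. The terms created by the cutoff are bounded and Lipschitz. So $\pi^\perp\nabla^2u$ agrees almost everywhere with a map of finite seminorm on $\mathbb R^n$.

Let $\phi(\xi)=\chi(\xi/2)-\chi(\xi)$, so that, in the sense of distributions,

$$u=\chi(D)u+\sum_{k\ge0}\phi(2^{-k}D)u.\tag{3.3}$$

Choose a real even $\tilde\phi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ equal to $1$ on the support of $\phi$. Let $w_k$ be the result of applying $\tilde\phi(D)$ to $4^ku(2^{-k}\cdot)$. All moments of the kernel of $\tilde\phi(D)$ vanish. Since $\nabla u$ is Lipschitz, this gives $\|w_k\|\le C$. Since $\omega(2^{-k}|y|)\le(1+|y|)\omega_k$, it also gives $\|\pi^\perp\nabla^2w_k\|\le C\omega_k$. By Lemma 3.1 and rescaling,

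$$\|D_P\phi(2^{-k}D)u\|=\|D_P\phi(D)w_k\|\le C\omega_k^\theta$$

for large $k$.

After applying $D_P$, the series (3.3) thus converges uniformly. So $D_Pf$ agrees almost everywhere near $x_0$ with a continuous function. By (2.1), applied to $P$ and $-P$, the form $\langle P,\cdot\rangle$ is constant on $\partial^2f(x_0)=\mathcal S+H(x_0)$. This contradicts $P\in V\setminus\{0\}$. □

### 3.2. Functions of Two or Three Variables

For $n=2$, every $V$ is regular and the curve of Lemma 2.2 is a line. Hence a finite $b$ is at most $2$, and $\alpha$ takes only the values $0,\frac12,1$. For $n=3$ the remaining subspaces are as follows.

**Lemma 3.2.** *Let $V\subset\mathbb S^3$ be not regular. After a rotation, $Qe_3=0$ for all $Q\in V^\perp$, and one of the following holds:*

(i) *$\theta=0$;*

(ii) *$\theta=\frac12$, and $ee^T\in V^\perp$ for a unit vector $e\perp e_3$;*

(iii) *$\theta=1$, and $\alpha(P)=1$ for a nonzero $P\in V$ with $Pe_3=0$.*

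*Proof.* By Definition 2.3, the matrices of $V^\perp$ have a common null vector, which we take to be $e_3$. Then $d$ depends only on $\xi'=(\xi_1,\xi_2)$, and $d\le|\xi'|^2$. It is also the function $d$ of the planar subspace $V'=\{M\in V\mid Me_3=0\}$.

Suppose that $\alpha(P)=\theta>\frac12$ for a nonzero $P\in V$. The bound $|q_P|\le C|\xi'|^{2\theta}$ near $e_3$ forces $Pe_3=0$. The planar value of $\alpha(P)$ then exceeds $\frac12$, so it is $1$. By homogeneity, (iii) holds.

Suppose that $0<\theta\le\frac12$, and let $Z'$ be the zero set of $d$ in the plane. If $Z'$ contained two lines, $V^\perp$ would be zero or spanned by a product of two independent linear forms. Then $V$ would be spanned by rank-one matrices, which is excluded. If $Z'$ is a single line, the forms in $V^\perp$ include the square of its equation. If $Z'=\{0\}$, every $P$ with $Pe_3=0$ has $\alpha(P)=1$. Then $V'=\{0\}$, and $V^\perp$ contains all forms in $\xi'$.

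In either case $V^\perp$ contains some $ee^T$. The matrix $P=ee_3^T+e_3e^T$ belongs to $V$ and has $\alpha(P)\ge\frac12$, which gives (ii). □

*End of the proof of Thm. 2.1(b).* In case (i), condition (2.5) holds automatically.

In case (ii), take $P=ee_3^T+e_3e^T$. For $w$ as in Lemma 3.1, inequality (3.1) gives $\|\partial_ew\|\le C\varepsilon^{1/2}$. This yields (3.2) with exponent $\frac12$, and the proof in Sect. 3.1 applies unchanged.

In case (iii), use the decomposition (3.3) in the variables $(x_1,x_2)$ only. Apply the planar estimates for $V'$ on each slice $x_3=\text{const}$. Their hypotheses hold with uniform constants on almost every slice, and hence on every slice by continuity. After applying $D_P$, the $k$th term is $O(\omega_k)$ uniformly on $\mathbb R^3$. Every term is continuous on $\mathbb R^3$, since $u$ is continuous with compact support. If $\sum\omega_k<\infty$, then $D_Pu$ is continuous and we reach the same contradiction. □

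**Theorem 3.1.** *The exponents of the nonzero subspaces of $\mathbb S^2$ are exactly $0,\frac12,1$. Those of the nonzero subspaces of $\mathbb S^3$ are exactly $0,\frac12,\frac23,\frac34,1$.*

*Proof.* All these values occur in Exs. 2.1 and 2.2. By the preceding discussion, only regular $V\subset\mathbb S^3$ remain to be considered. The curve in Lemma 2.2 then lies on a line or on a nondegenerate conic. A finite $b$ is at most $2$ in the first case and at most $4$ in the second. So we need only exclude $\theta=\frac13$ and $\theta=\frac14$, and it suffices to show that $\theta\ge\frac23$ if some point has $b\in\{3,4\}$.

In that case $Z$ lies on a nondegenerate conic defined by an element of $V^\perp$. We use this conic as the curve at every point of $Z$. Under a quadratic parametrization of it, the restrictions of quadratic forms are exactly the binary quartics. Take $Q\in V^\perp$ whose quartic has order $b$ at the given point. Replace one of its linear factors vanishing there by a factor which does not vanish there.

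The new quartic comes from some $P\in\mathbb S^3$. It has order $b-1$ at the given point, and at least the order of $Q$ at every other point. By Lemma 2.2, $\alpha(P)=1-1/b$. Hence $\pi P\ne0$ and $\alpha(\pi P)=1-1/b\ge\frac23$. □

### 3.3. The Limits of the Criterion

Thm. 2.1(a) excludes Lipschitz moduli. At that endpoint the answer depends on $\mathcal S$ itself, and not only on $V$. In the plane, the only sets without interior which survive are of the kinds computed in [13].

**Theorem 3.2.** *For a compact convex set $\mathcal S\subset\mathbb S^2$ with more than one point, the following are equivalent:*

(i) *(1.1) holds on some nonempty open set with $H$ Lipschitz;*

(ii) *some $f\in C^{1,1}(\mathbb R^2)$ has $\partial^2f(x)=\mathcal S$ for all $x$;*

(iii) *$\mathcal S$ has nonempty interior, or is a segment with a rank-one direction, or is a parallelogram whose sides have rank-one directions.*

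*Proof.* Assume (iii). If $\mathcal S$ has interior, then $V^\perp=\{0\}$ and $\theta=0$, so Thm. 2.1(a) gives (ii). Otherwise let $h''$ be the characteristic function of a subset of $\mathbb R$ such that both it and its complement have positive measure in every interval. Then (ii) holds for a quadratic function plus one or two terms $h(\langle\nu,x\rangle)$. Clearly (ii) implies (i).

Assume (i). By Thm. 2.1(b), $\theta=0$, so $V$ is spanned by rank-one matrices. Only the case $\dim V=2$ needs an argument. After an affine change of variables, $V$ consists of the diagonal matrices and the open set contains $0$. Then $f_{12}$ agrees almost everywhere with a Lipschitz function $h$.

On a square about $0$, put $F(x)=\int_0^{x_1}\!\int_0^{x_2}h$. This is a $C^{1,1}$ function with $F_{12}=h$, $|F_{11}|\le C|x_2|$ and $|F_{22}|\le C|x_1|$ almost everywhere. Moreover $f-F=h_1(x_1)+h_2(x_2)$. By (2.1), $\partial^2f(0)$ is a translate of the rectangle

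$$\{\operatorname{diag}(s,t)\mid s\in\partial^2h_1(0),\ t\in\partial^2h_2(0)\}.\qquad\square$$

Finally, the hypothesis of Thm. 2.1(b) cannot simply be dropped.

*Example 3.1.* Let $J\in\mathbb S^3$ represent the form $z_1z_3-z_2^2$, and let

$$V=\left\{\begin{pmatrix}X&Y\\Y^T&W\end{pmatrix}\in\mathbb S^6\ \middle|\ \langle J,X\rangle=\langle J,Y\rangle=\langle J,W\rangle=0\right\}.$$

The cone $Z$ consists of the pairs of vectors which are isotropic and mutually orthogonal for $J$. Since $J$ has Lorentz signature, such vectors are parallel. Put $\eta(s)=(1,s,s^2)^T$. The matrices $\eta\eta^T$ span the orthogonal complement of $J$ in $\mathbb S^3$. So the rank-one matrices of $V$ span exactly the part of $V$ on which $Y$ is symmetric, and $\theta>0$.

Let $\omega$ be any non-Lipschitz modulus. The rank-one matrices of $V$ are admissible, by Lemma 2.6 with $a=0$ and $b=1$. Take $G\in C_c^\infty(\mathbb R^2)$ equal to its first argument near $0$, take a polynomial $\psi$, and define for $x,y\in\mathbb R^3$

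$$w(x,y)=\int_0^1G\big(\langle\eta(s),x\rangle,\langle\eta(s),y\rangle\big)\,\langle\eta'(s),y\rangle\,\psi(s)\,ds.$$

The function $s\mapsto\langle\eta(s),y\rangle$ has at most two intervals of monotonicity. Hence the integral of $|\langle\eta',y\rangle|$ over the set where $|\langle\eta,y\rangle|\le C$ is at most $4C$. It follows that $w$, $\nabla w$ and $\nabla^2w$ are bounded.

Each block of $\nabla^2w$ is an integral of combinations of $\eta\eta^T$, $\eta\eta'^T$ and $\eta'\eta^T$, all of which are orthogonal to $J$. So $\nabla^2w\in V$ everywhere. Lemma 2.5, applied to $\rho^2w(\cdot/\rho)$, shows that $\nabla^2w(0)$ is admissible. Its block $Y$ is $\int_0^1\eta\eta'^T\psi\,ds$. The upper entries of $Y-Y^T$ are the integrals of $\psi$, $2s\psi$ and $s^2\psi$, and these can be prescribed freely.

Thus all of $V$ is admissible. By Lemma 2.3, every compact convex set parallel to $V$ is $\omega$-realizable. This includes $\omega(t)=t^{1/2}$, for which (2.5) fails.

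*Remark 3.1.* We do not know whether Thm. 2.1(b) holds for all subspaces when $n=4$ or $n=5$.

## References

1. Ball JM, James RD (1987) Fine phase mixtures as minimizers of energy. Arch Rational Mech Anal 100:13–52
2. Bartl D, Fabian M (2021) Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping. Proc Amer Math Soc 149:4771–4779
3. Bartl D, Fabian M, Kolář J (2022) Clarke Jacobians, Bouligand Jacobians, and compact connected sets of matrices. J Math Anal Appl 516
4. Bochnak J, Coste M, Roy M-F (1998) Real algebraic geometry. Springer-Verlag, Berlin
5. Borwein JM, Moors WB, Wang X (2001) Generalized subdifferentials: a Baire categorical approach. Trans Amer Math Soc 353:3875–3893
6. Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer-Verlag, New York
7. Borwein JM, Wang X (2000) Lipschitz functions with maximal Clarke subdifferentials are generic. Proc Amer Math Soc 128:3221–3229
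8. Daniilidis A, Deville R, Tapia-García S (2024) All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function. arXiv:2405.09206
9. de Leeuw K, Mirkil H (1964) A priori estimates for differential operators in $L_\infty$ norm. Illinois J Math 8:112–124
10. De Philippis G, Palmieri L, Rindler F (2018) On the two-state problem for general differential operators. arXiv:1803.09302
11. DeVore RA, Lorentz GG (1993) Constructive approximation. Springer-Verlag, Berlin
12. Fabian M, Preiss D (1987) On the Clarke's generalized Jacobian. Rend Circ Mat Palermo (2) Suppl 14:305–307
13. Hiriart-Urruty J-B, Strodiot J-J, Nguyen VH (1984) Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl Math Optim 11:43–56
14. Moreau J-J (1965) Proximité et dualité dans un espace hilbertien. Bull Soc Math France 93:273–299
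15. Schwartz L (1948) Sur une propriété de synthèse spectrale dans les groupes non compacts. C R Acad Sci Paris 227:424–426
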